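# The Natarajan Dimension Characterizes the Learnability of Group Actions with Finite Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a group $G$ act with finite orbits on a countable set $\Omega$, and consider the class of all maps $x\mapsto gx$ on $\Omega$. Li (2026) identified its DS dimension with the height of the action. Li also conjectured that the height is at most twice the Natarajan dimension, and asked whether their ratio is bounded at least for Galois groups. No general bound on the height in terms of the Natarajan dimension alone was known.

We prove such a bound. If the Natarajan dimension is $t\ge1$, then the height is at most $3t(t+1)/2$ for nilpotent groups, $O(t^2)$ for solvable groups, and $O(t^8\log(t+1))$ for all groups. Hence these classes are PAC learnable exactly when their Natarajan dimension is finite. This fails for general multiclass classes, and even for group actions restricted to a non-invariant domain.

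For Galois groups we prove that the ratio is bounded by an absolute constant. This determines the agnostic sample complexity of every Galois class up to constants, and every empirical risk minimizer attains it. The results on non-solvable groups use the classification of finite simple groups. The conjectured factor $2$ remains open.

## 1 Introduction

A hypothesis class is hard to learn if it can choose between two labels, independently, at many points. The Natarajan dimension counts such choices. With finitely many labels they are the only obstruction to learning. With infinitely many labels they are not: Brukhim et al. (2022) found an unlearnable class of Natarajan dimension $1$, and proved that the DS dimension is the correct parameter.

Their construction uses finite groups acting on cosets, so symmetry appears to be the source of the separation. However, the learner is only asked about a few chosen cosets. We show that this restriction is essential. Once the domain is invariant under the group, the two dimensions are polynomially equivalent.

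**Learning on the whole domain.** Following Li (2026), let $\mathcal H_{G,\Omega}$ be the class of maps $x\mapsto gx$ on $\Omega$, for $g\in G$. A finite set $A\subseteq\Omega$ is *independent* if each $a\in A$ has a *move*: an element of $G$ that moves $a$ and fixes the rest of $A$. The *height* is the supremum of the sizes of independent sets. When orbits are finite, it equals the DS dimension.

Commuting moves make an independent set Natarajan-shattered. In general, a large independent set need not contain even one shattered pair. Our task is to find a shattered set elsewhere in its orbits.

### 1.1 Our results

All implied constants are absolute.

**1. Nilpotent and solvable groups (Theorems 4.1 and 4.2).** An action of Natarajan dimension $t$ has height at most $3t(t+1)/2$ if the group is nilpotent, and $O(t^2)$ if it is solvable. The nilpotent case contains the main idea. We give up $O(t)$ points of an independent set, and in exchange construct one new point that can be added to a shattered set.

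**2. A characterization of learnability (Theorem 5.1 and Corollary 5.2).** For every action with finite orbits,
$$\mathrm{Nat}\le\mathrm{DS}\le C\cdot\mathrm{Nat}^9 .$$
The bound involves neither the number of labels nor the structure of the group.

**3. A bounded ratio for Galois groups (Theorem 6.1 and Corollary 6.2).** For a Galois group acting on its field, $\mathrm{DS}\le C\cdot\mathrm{Nat}$. This answers the boundedness question in Li's second open problem. The agnostic sample complexity is therefore $\Theta((\mathrm{Nat}+\log(1/\delta))/\varepsilon^2)$, and every empirical risk minimizer (ERM) attains it.

### 1.2 Related work

**Multiclass learnability.** The DS dimension is due to Daniely and Shalev-Shwartz (2014). The separation of Brukhim et al. (2022) rests on complexes of Januszkiewicz and Świątkowski (2003). Both dimensions enter the agnostic sample complexity of general classes (Cohen et al., 2025; Pabbaraju, 2026). For a group of degree $n$, the comparison of Ben-David et al. (1995) gives $\mathrm{DS}=O(\mathrm{Nat}\cdot\log n)$, which says nothing when orbit sizes are unbounded.

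**Group classes.** The closest work is Li (2026), from which we take the framework, the questions and the tower criterion in Lemma 3.1(b). That paper proves $\mathrm{DS}=\mathrm{Nat}$ for abelian groups and $\mathrm{DS}\le2\,\mathrm{Nat}$ for actions with a matroid closure. For Galois classes it proves equality for solvable groups and a ratio of at most $4/3$ for symmetric groups. Its argument for solvable groups needs every subgroup to be a point stabilizer, so it does not cover general actions.

**Permutation groups.** Splitting an independent set along a normal subgroup is a standard step; see Gill, Lodà and Spiga (2022) and Harper (2023, Lemma 3.1). Our induction in Section 6 follows Lucchini's (2013) treatment of minimal generating sets through chief factors. Lucchini, Moscatiello and Spiga (2019) and Harper (2023) bound such sets using the generator numbers of Sylow subgroups. That sum over primes is a different quantity from the Natarajan dimension.

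**Organization.** Section 2 fixes notation and Section 3 gives the basic tools. Sections 4–6 state the results, and Section 7 lists open problems. Appendix A records the external results, and Appendices B–E contain the proofs.

## 2 Preliminaries

### 2.1 Multiclass learning

Points $x_1,\dots,x_s$ are *shattered* by a class if there are labels $y_i^0\ne y_i^1$ such that, for every $\epsilon\in\{0,1\}^s$, some hypothesis sends each $x_i$ to $y_i^{\epsilon_i}$. The Natarajan dimension is the supremum of such $s$. We write $\mathrm{Nat}(G,\Omega)$ for that of $\mathcal H_{G,\Omega}$.

A *pseudo-cube* is a finite nonempty set of words in which every word has, for each coordinate, a neighbor differing in that coordinate only. The DS dimension is the supremum of the $s$ for which the restriction of the class to some $s$ points contains a pseudo-cube. A class is PAC learnable if and only if its DS dimension is finite (Brukhim et al., 2022).

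### 2.2 Permutation groups

Groups and the sets they act on are finite unless we say otherwise. Actions need not be faithful. We write $G_{(A)}$ for the pointwise stabilizer of $A$. A *section* of $G$ is a quotient of a subgroup. A *component* is a subnormal quasisimple subgroup, and $\mathrm{Lay}(G)$ is the product of the components. As usual, $O_p(G)$ is the largest normal $p$-subgroup, and $O^{p'}(G)$ is the subgroup generated by the $p$-elements.

**Definition 2.1.** Let $h_t(G)$ be the largest height of an action of a subgroup of $G$ whose Natarajan dimension is at most $t$.

Thus $h_0(G)=0$, $h_t(G)\le\log_2|G|$, and $h_t$ does not increase on passing to a section.

A triple $(G,\Omega,A)$ with $A$ independent is *reduced* if $G$ is generated by moves at the points of $A$, $\Omega=GA$, and the action is faithful. Any triple can be made reduced by replacing $G$ with a section. This keeps $A$ and does not increase the Natarajan dimension.

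## 3 Trading height for a shattered point

**Lemma 3.1 (Basic operations).** Suppose $\mathrm{Nat}(G,\Omega)\le t$.

(a) *(Tuples.)* The action of $G$ on tuples of points also has Natarajan dimension at most $t$.

(b) *(Towers; Li, 2026.)* Let $k_1,\dots,k_s$ be moves for an independent set $\{x_1,\dots,x_s\}$. If $k_i$ fixes $k_jx_j$ whenever $i<j$, then $s\le t$. This applies when the moves commute.

(c) *(Stacking.)* Let $Q\le G$ preserve $Y\subseteq\Omega$ and fix a point or tuple $u$. If some $z\in G$ fixes $Y$ pointwise and moves $u$, then $\mathrm{Nat}(Q,Y)\le t-1$.

(d) *(Splitting.)* Let $A$ be independent and $N\trianglelefteq G$. If $K\subseteq A$ and $N_{(K)}=N_{(A)}$, then $|A\setminus K|\le h_t(G/N)$. A minimal such $K$ is independent for $N$.

Consequently, for every group $G$ and normal subgroup $N$,
$$h_t(G)\le h_t(N)+h_t(G/N),\tag{3.1}$$
and $h_t(G)\le Dt$ if $G$ has derived length $D$.

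**Lemma 3.2 (Dichotomy).** Let $(G,\Omega,A)$ be reduced, with $\mathrm{Nat}(G,\Omega)\le t$ and $t\ge1$. Let $N\trianglelefteq G$. Put $s=h_t(N)$ if $G$ has no components, and $s=h_t(N)+t$ otherwise. Then one of the following holds:

(i) $|A|\le h_{t-1}(G)+2s$;

(ii) there is $K\subseteq A$ with $|K|\le s$ such that $G_{(K)}$ meets $N$ trivially and contains no component of $G$.

The proofs are in Appendix B.

**Idea of the proof.** Choose a few points that determine the stabilizer of $A$ in $N$, and then a few that determine the stabilizer of the remaining points. If the two stabilizers differ, stacking applies. If they agree, every move normalizes them, so they are trivial.

**Takeaway.** Either we make progress in an induction on $t$, or $N$ acts regularly on an orbit of tuples. In the second case, centralizers of elements of $N$ become stabilizers.

## 4 Nilpotent and solvable groups

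**Theorem 4.1.** If $G$ is nilpotent, then $h_t(G)\le3t(t+1)/2$.

**Theorem 4.2.** If $G$ is solvable, then $h_t(G)=O(t^2)$.

The proofs are in Appendix C. They do not use the classification.

**Idea of the proof.** In a nilpotent group, we give up a few points and let $Z$ be the stabilizer of the others. The normalizer condition supplies new moves that normalize $Z$ and lie in its normal closure. These moves may disturb the points we gave up, so those points can no longer detect $Z$.

Lemma 3.2 provides a faithful module inside the action on tuples. On a smallest submodule moved by $Z$, the normal closure of $Z$ acts as an abelian group. A vector there detects $Z$ and is fixed by all commutators of the new moves. It serves as the point $u$ for stacking.

**Why it is true.** Take the unitriangular group generated by $z=1+E_{12}$ and $y=1+E_{23}$ over $\mathbb F_p$. Let it act on $\mathbb F_p^3$ and on the cosets of $\langle y\rangle$ and of $\langle z\rangle$. The cosets $a=\langle y\rangle$ and $b=\langle z\rangle$ are independent, with moves $z$ and $y$, but they are not shattered. The commutator $c=1+E_{13}$ moves $b$ and commutes with $z$, but it also moves $a$. The vector $e_2$ is moved by $z$ and fixed by $c$. So $\{e_2,b\}$ is shattered.

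**Takeaway.** The commutators that prevent shattering on the given points help to produce it on other points.

## 5 All groups with finite orbits

**Theorem 5.1.** Every finite group satisfies $h_t(G)=O(t^8\log(t+1))$.

**Corollary 5.2.** Let a group $G$, possibly infinite, act with finite orbits on a countable set $\Omega$. Then $\mathcal H_{G,\Omega}$ is PAC learnable if and only if $t=\mathrm{Nat}(G,\Omega)$ is finite. In that case its DS dimension is $O(t^9)$. Every ERM learns it from $O((t^9+\log(1/\delta))/\varepsilon)$ realizable examples, or $O((t^9+\log(1/\delta))/\varepsilon^2)$ agnostic examples.

The proofs are in Appendix D.

**Idea of the proof.** Lemma 3.2 reduces the problem to a stabilizer that acts faithfully on the product of a nilpotent normal subgroup and the components. An elementary abelian group acting away from its own characteristic has many large point stabilizers, which bounds its rank in terms of $t$. This limits the number and dimensions of the relevant simple sections. Their fields remain unbounded, and we handle them by repeatedly passing to normalizers of Sylow subgroups.

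**Takeaway.** On an invariant domain with finite orbits, shattered sets are the only obstruction to learning a group element.

## 6 Galois groups

Let $L/K$ be a finite Galois extension of a countable field, with group $\Gamma$. Both dimensions of $\mathcal H_{\Gamma,L}$ depend only on $\Gamma$ (Li, 2026). The DS dimension is $\mu(\Gamma)$, the largest size of a subset in which no element is generated by the others. The Natarajan dimension is called the *coset-cube number* $\mathsf N(\Gamma)$.

Define a weight $w$ by induction on the group order. The weight of a group is the sum of the weights of its composition factors. Cyclic factors have weight $0$, and a nonabelian simple group $T$ has weight $1+\max_{H<T}w(H)$.

**Theorem 6.1.** There is an absolute constant $C$ such that every finite group $\Gamma$ satisfies

(a) $\mu(\Gamma)\le\mathsf N(\Gamma)+w(\Gamma)$;

(b) $\mu(\Gamma)\le C\,\mathsf N(\Gamma)$.

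**Corollary 6.2.** Let $L/K$ be a Galois extension of a countable field, finite or infinite, whose Galois class has Natarajan dimension $t$ with $1\le t<\infty$. For $\varepsilon,\delta<1/64$, its agnostic sample complexity is $\Theta((t+\log(1/\delta))/\varepsilon^2)$, and every ERM attains this rate.

The proofs are in Appendix E.

**Idea of the proof.** Remove an independent generator that becomes redundant modulo a minimal normal subgroup. If that subgroup is abelian, it is complemented and supplies a shattered point. Otherwise the weight drops. For a simple group of Lie type, the weight is at most a constant times the rank of an elementary abelian subgroup.

**Why it is true.** All proper subgroups of $A_5$ are solvable, so $w(A_5)=w(S_5)=1$. Part (a) allows a gap of one, which is exactly the gap that Li found for both groups.

**Takeaway.** Non-solvability can separate the two dimensions of a Galois class, but only by a constant factor.

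## 7 Discussion and open problems

**1. A linear bound.** We have not proved Li's conjecture that $\mathrm{DS}\le2\,\mathrm{Nat}$. Outside Galois classes, even a linear bound for $p$-groups is open. Each round of our induction spends up to $3t$ points and gains only one.

**2. The exponent and the constant.** We do not expect the exponent in Theorem 5.1 to be sharp. The best constant in Theorem 6.1(b) is at least $3/2$, because of $A_5$, and we have not determined it.

## Appendix A. External results used in the proofs

Throughout, $p$ and $r$ are primes. The *length* of a group is the length of its longest subgroup chain.

**Fact A.1 (Li, 2026, Sections 3–7).**

(a) For an action with finite orbits on a countable set, the DS dimension equals the height $\mathsf H$. If $\mathsf H$ is finite, every ERM learns from $O((\mathsf H+\log(1/\delta))/\varepsilon)$ realizable examples, or $O((\mathsf H+\log(1/\delta))/\varepsilon^2)$ agnostic examples.

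(b) $\mathsf N$ does not increase on passing to sections, is superadditive on direct products, and equals $\mu$ on solvable groups. If $Q$ complements a nontrivial normal subgroup of $\Gamma$, then $\mathsf N(\Gamma)\ge\mathsf N(Q)+1$.

**Fact A.2 (Standard; see Aschbacher, 2000, and Huppert, 1967).**

(a) If an elementary abelian $r$-group $E$ acts on an $r'$-group $N$, then $N$ is generated by the subgroups $C_N(F)$ with $|E:F|\le r$.

(b) Components commute with one another and with solvable normal subgroups. A non-central normal subgroup of a central product of quasisimple groups contains a factor. An automorphism of a perfect group that is trivial modulo the center is trivial.

(c) The intersection of the centralizers of the chief factors of order divisible by $r$ has a normal $r$-complement.

**Fact A.3 (Thompson, see Huppert, 1967, III.12.3; Mann, 1971, for $r=2$).** If the elementary abelian $r$-subgroups of a group have rank at most $k$, then its elementary abelian $r$-sections have rank $O(k^2)$.

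**Fact A.4 (Newman, 1972).** A solvable linear group of degree $m$ has derived length $O(\log(m+1))$.

**Fact A.5 (Larsen and Pink, 2011; with this bound, Collins, 2008).** A finite $H\le\mathrm{GL}_m(\overline{\mathbb F}_p)$ has a normal subgroup $H_1\ge O_p(H)$ with $\log|H:H_1|=O(m\log(m+1))$, such that $H_1/O_p(H)$ is a central product of an abelian $p'$-group and quasisimple groups of Lie type in characteristic $p$.

**Fact A.6 (Tits's lemma; see GLS, Section 2.6).** Let $T$ be simple of Lie type in characteristic $p$, and let $X\le T$ contain a Sylow $p$-subgroup. Then $O^{p'}(Q)\le X\le Q$ for the parabolic subgroup $Q=N_T(O_p(X))$. In particular, $X/O^{p'}(X)$ is abelian, and $O_p(X)$ determines $O^{p'}(X)$.

**Fact A.7 (Simple groups; see GLS and KL).** For a nonabelian simple group $T$, put $d(T)=n$ if $T$ is $A_n$ or classical of dimension $n$, and $d(T)=1$ otherwise. For the finitely many groups with several descriptions, choose any one.

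(a) $\mathrm{Out}(T)$ is solvable, and its subgroups have boundedly many generators.

(b) $T$ is a section of a finite subgroup of $\mathrm{GL}_m(\overline{\mathbb F}_p)$ with $m=O(d(T))$. Here $p$ is the defining characteristic if $T$ is of Lie type.

(c) $T$ has an elementary abelian $2$-section, and an elementary abelian $3$- or $5$-section, of rank at least a positive constant times $d(T)$.

(d) $S_n$ has length at most $3n/2$ (Cameron, Solomon and Turull, 1989).

Part (c) holds because $|T|$ is even and divisible by $3$ or $5$, and a classical group of large dimension $n$ has $A_{\lfloor n/2\rfloor-1}$ as a section.

**Fact A.8 (Groups of Lie type).** There are absolute constants $c_0,C_0>0$ such that the following hold for every simple group $T$ of Lie type, of rank $\ell$ and characteristic $p$, and every maximal subgroup $M<T$.

(a) $T$ has an elementary abelian $p$-subgroup of rank at least $c_0\log_p|T|$.

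(b) $|T:M|\ge p^{c_0\ell}$.

(c) The nonabelian composition factors of $M$ that are not of Lie type in characteristic $p$ have total length at most $C_0\ell$.

For (a), see GLS, Section 3.3, and for (b), see KL, Section 5.2. For bounded $\ell$, part (b) follows from $|T:M|\ge p$, and part (c) follows from Fact A.5.

For classical groups of dimension $n$, part (c) follows from Aschbacher's subgroup theorem. A geometric $M$ has at most one such factor: either $A_k$ with $k\le n$, or a symplectic or orthogonal group of dimension $2a$ over $\mathbb F_s$ with $s^a=n$ (KL, Chapter 4). The other $M$ are almost simple, and have length $O(\ell)$ unless the socle is of Lie type in characteristic $p$ (KL, Section 5.3; Harper, 2023, Proposition 2.3).

**Fact A.9 (Coppersmith and Grossman, 1975).** For $k\ge4$, the group $\mathrm{Alt}(\mathbb F_2^k)$ is generated by the copies of $\mathrm{Alt}(\mathbb F_2^4)$ that act on four coordinates and leave the others unchanged.

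## Appendix B. Proofs for Section 3

**Proof of Lemma 3.1.** (a) Given shattered tuples, choose in each a coordinate where its two labels differ. The chosen points are shattered.

(b) The product $k_1^{\epsilon_1}\cdots k_s^{\epsilon_s}$ sends each $x_j$ to $k_j^{\epsilon_j}x_j$.

(c) Suppose $g\in Q$ realizes a pattern on a shattered subset of $Y$. Then $zg$ realizes the same pattern, while $gu=u$ and $zgu=zu\ne u$. So $u$ can be added to the shattered set.

(d) The group $N_{(K)}$ is normal in $G_{(K)}$ and fixes $A$, so it fixes $G_{(K)}A$ pointwise. Thus $G_{(K)}/N_{(K)}$, which embeds in $G/N$, acts on this set, and $A\setminus K$ is independent for it. If $K$ is minimal, then $N_{(K\setminus\{a\})}$ moves $a$ for each $a\in K$.

Applying (d) to each subgroup of $G$ gives (3.1). By (b), $h_t\le t$ for abelian groups, which gives the last assertion. ∎

**Proof of Lemma 3.2.** Let $\mathcal C$ consist of the cyclic subgroups of $N$ and the components of $G$. For $X\subseteq A$, let $\mathcal C(X)$ be the set of members that fix $X$ pointwise, and let $V(X)$ be the group they generate. It is normalized by $G_{(X)}$.

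A minimal $K\subseteq X$ with $\mathcal C(K)=\mathcal C(X)$ has at most $s$ points. Indeed, for each $a\in K$ some member of $\mathcal C$ fixes $K\setminus\{a\}$ and moves $a$. The points for which this member lies in $N$ are independent for $N$. The other points use distinct components, which commute, so there are at most $t$ of them.

Choose such a set $K_0$ for $X=A$, and such a set $K_1$ for $X=A\setminus K_0$.

Suppose $V(K_1)$ fixes $K_0$ pointwise. Then $V(K_1)=V(A)=V(K_0)$. Since $K_0$ and $K_1$ are disjoint, every move lies in $G_{(K_0)}$ or $G_{(K_1)}$. So $V(A)$ is normal in $G$. It fixes $GA=\Omega$ and is therefore trivial. This gives (ii) with $K=K_0$.

Otherwise some $z\in V(K_1)$ moves some $u\in K_0$. Put $Q=G_{(K_0\cup K_1)}$, $J=A\setminus(K_0\cup K_1)$ and $Y=QJ$. The group $V(K_1)$ fixes $J$ and is normalized by $Q$, so it fixes $Y$ pointwise. Stacking gives $\mathrm{Nat}(Q,Y)\le t-1$. Since $J$ is independent for $Q$, (i) follows. ∎

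## Appendix C. Proofs for Section 4

When an independent set $A$ is fixed, write $G_I=G_{(A\setminus I)}$ for $I\subseteq A$. For $a\in A\setminus I$, an element of $G_{I\cup\{a\}}\setminus G_I$ is a move at $a$ for the set $A\setminus I$.

### C.1 Nilpotent groups

**Proof of Theorem 4.1.** Let $(G,\Omega,A)$ be reduced, with $G$ nilpotent and $\mathrm{Nat}(G,\Omega)\le t$, where $t\ge1$. It suffices to prove
$$|A|\le h_{t-1}(G)+3t.$$

*Step 1: a faithful module.* Let $M$ be a maximal abelian normal subgroup. Since $G$ is nilpotent, $C_G(M)=M$. By Lemma 3.2, we may assume that $P=G_{(K_0)}$ meets $M$ trivially for some $K_0\subseteq A$ with $|K_0|\le t$. Then $P$ acts faithfully on $M$ by conjugation.

Let $x$ be a tuple listing $K_0$. The group $M$ acts regularly on $Mx$, so the stabilizer of $mx$ in $P$ is $C_P(m)$.

*Step 2: a maximal tower.* Start with $K=\varnothing$. While some $a\in A\setminus(K_0\cup K)$ satisfies $G_K\trianglelefteq G_{K\cup\{a\}}$, add it to $K$.

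Let $a_1,a_2,\dots$ be the points added, with moves $k_1,k_2,\dots$ for $A$. The group $G_{\{a_1,\dots,a_{j-1}\}}$ fixes $a_j$ and is normalized by $k_j$, so it fixes $k_ja_j$. It contains $k_i$ for $i<j$. Hence $|K|\le t$ by Lemma 3.1(b).

Put $J=A\setminus(K_0\cup K)$ and $Z=G_K\le P$. We may assume $J\ne\varnothing$. For each $a\in J$, the subgroup $Z$ is not normal in $G_{K\cup\{a\}}$. In particular, $Z\ne1$.

*Step 3: moves that normalize $Z$.* Let $W$ be the normal closure of $Z$ in $P$. For $a\in J$, the group $W\cap G_{K\cup\{a\}}$ is normal in $G_{K\cup\{a\}}$ and contains $Z$, so it contains $Z$ properly. By the normalizer condition, it has an element outside $Z$ that normalizes $Z$. Thus $J$ is independent for $N_W(Z)$.

Let $Q$ be the derived subgroup of $N_W(Z)$. By splitting, some $J'\subseteq J$ with $|J'|\ge|J|-t$ is independent for $Q$. Since $Q$ normalizes $Z$ and $Z$ fixes $J$, the set $Y=QJ'$ is fixed pointwise by $Z$.

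*Step 4: a new point.* Let $M_0$ be minimal among the $P$-invariant subgroups of $M$ not centralized by $Z$. It exists by Step 1. Nilpotence gives $[M_0,P]<M_0$. So $Z$ centralizes $[M_0,P]$, and then so does its normal closure $W$.

The group $W$ now acts trivially on both $[M_0,P]$ and $M_0/[M_0,P]$. It therefore induces an abelian group on $M_0$. Since $Q\le W'$, the group $Q$ centralizes $M_0$.

Choose $z\in Z$ and $m\in M_0$ that do not commute. The tuple $u=mx$ is fixed by $Q$ and moved by $z$. Stacking gives $\mathrm{Nat}(Q,Y)\le t-1$, so $|J'|\le h_{t-1}(G)$. Finally,
$$|A|\le|K_0|+|K|+t+|J'|\le3t+h_{t-1}(G).\qquad∎$$

### C.2 A reduction for all groups

The next lemma is a standard construction in the spirit of Thompson's critical subgroup.

**Lemma C.1.** Every group $G$ has a normal subgroup $N$, nilpotent of class at most $2$, such that $C_G(N\,\mathrm{Lay}(G))\le N$.

*Proof.* Let $M$ be a maximal abelian normal subgroup. Let $N/M$ be maximal among the abelian normal subgroups of $G/M$ contained in $C_G(M)/M$. Then $N'\le M\le Z(N)$, and $Z(N)=M$ by maximality.

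The normal subgroup $C=C_G(N\,\mathrm{Lay}(G))$ contains $M$ in its center. Suppose $C>M$, and take a minimal normal subgroup $D/M$ of $G/M$ inside $C/M$. If $D/M$ is abelian, then so is $DN/M$, whence $D\le N\cap C=M$, a contradiction. Otherwise $D$ contains a component of $G$. This component lies in $C$ and so centralizes itself, again a contradiction. ∎

Let $(G,\Omega,A)$ be reduced, with $\mathrm{Nat}(G,\Omega)\le t$ and $t\ge1$. Apply Lemma 3.2 to this $N$, for which $h_t(N)\le2t$. We obtain
$$|A|\le h_{t-1}(G)+6t\quad\text{or}\quad|A|\le3t+h_t(P),\tag{C.1}$$
where in the second case:

> **(★)** $P$ is the stabilizer of a tuple $x$, $P\cap N=1$, and $P$ contains no component of $G$. In particular, $P$ acts faithfully on $N\,\mathrm{Lay}(G)$.

By induction on $t$, Theorems 4.2 and 5.1 follow once we prove their respective bounds for $h_t(P)$ under (★).

If a subgroup of $P$ normalizes $H\le G$, the automorphisms it induces act on $Hx$ by $e(gx)=e(g)x$. This action has Natarajan dimension at most $t$. Moreover,
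$$\text{if }e\text{ fixes }Hx\text{ pointwise, then }[H,e]\le P,\tag{C.2}$$
because $g^{-1}e(g)$ then fixes $x$ for all $g\in H$.

For an elementary abelian $r$-group $E$ acting on a set, let $E^{[c]}$ be the subgroup fixing every point whose orbit has size at most $r^c$.

**Lemma C.2.** Suppose this action has Natarajan dimension at most $t$. Any family of pointwise stabilizers has a subfamily of at most $t$ members with the same intersection. In particular, $E/E^{[c]}$ has rank at most $ct$.

*Proof.* A minimal subfamily gives an independent set of tuples with commuting moves. Apply Lemma 3.1(a,b). ∎

**Lemma C.3.** Under (★), let $N_1\le N$ be a normal $r'$-subgroup of $G$. Every elementary abelian $r$-subgroup $E$ of $P/C_P(N_1)$ has rank at most $t$.

*Proof.* The action on $N_1x$ is equivalent to the action on $N_1$ by automorphisms. By Fact A.2(a), $E^{[1]}$ centralizes $N_1$, so it is trivial. Apply Lemma C.2. ∎

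### C.3 Solvable groups

**Proof of Theorem 4.2.** Assume (★). There are no components, so $P$ embeds in the product of the groups $X_p=P/C_P(O_p(N))$.

By Lemma C.3 and Fact A.3, every chief factor of $X_p$ of order prime to $p$ has rank $O(t^2)$. By Fact A.4, there is $D=O(\log(t+1))$, independent of $p$, such that the $D$-th derived subgroup $X_p^{(D)}$ centralizes all these factors.

By Fact A.2(c), $X_p^{(D)}$ has a normal $r$-complement for every $r\ne p$. The intersection of these complements is a normal $p$-subgroup with nilpotent quotient. Hence $P^{(D)}$ is an extension of one nilpotent group by another. Theorem 4.1 and (3.1) give
$$h_t(P)\le Dt+3t(t+1)=O(t^2).\qquad∎$$

## Appendix D. Proofs for Section 5

### D.1 Automorphisms of components

We assume (★) throughout this subsection. Call a component $L$ *$r$-admissible* if $L/Z(L)$ is of Lie type in a characteristic other than $r$, or if $r=2$ and $L/Z(L)$ is alternating or sporadic. The Tits group counts as a group of Lie type in characteristic $2$.

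**Lemma D.1.** If $L$ is $r$-admissible, every elementary abelian $r$-subgroup $E$ of $N_P(L)/C_P(L)$ has rank $O(t)$.

*Proof.* The group $E$ acts faithfully on $T=L/Z(L)$. Let $B$ be the image of $P\cap L$ in $T$. Since $L$ is perfect and not contained in $P$, we have $B\ne T$. Define $E^{[c]}$ using the action on $Lx$. We use the following observation.

> **(†)** Let $X\le T$ be quasisimple and $E$-invariant, with $|E:C_E(X)|\le r^c$. If some $z\in E^{[c]}$ acts nontrivially on $X$, then $X\le B$.

To see this, let $\widetilde X$ be the derived subgroup of the preimage of $X$ in $L$. It is perfect, so $C_E(X)$ centralizes it by Fact A.2(b). Hence $z$ fixes $\widetilde Xx$ pointwise. By (C.2), $B$ contains $[X,z]=X$.

If $T$ has bounded order, there is nothing to prove. If $T$ has Lie type and bounded rank, then $E$ has bounded rank by Facts A.3 and A.7(a,b), since abelian $r$-subgroups are diagonalizable in characteristic other than $r$. Two cases remain.

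*Classical groups of large dimension.* Write $T=\mathrm{Cl}(V)/\text{scalars}$, where $\mathrm{Cl}(V)$ is the quasisimple linear, unitary, symplectic or orthogonal group. In characteristic $2$, treat odd-dimensional orthogonal groups as symplectic.

Replacing $E$ by $E\cap T$ lowers its rank by $O(1)$. Commutation of lifts to $\mathrm{Cl}(V)$ defines an alternating form on $E$, with values in a group of order at most $r$. Pass to a totally isotropic subspace of at least half the dimension. We may thus assume that the preimage $\widehat E$ is abelian. Its order is prime to the characteristic.

Decompose $V$ into $\widehat E$-invariant *pieces* on each of which $\widehat E$ induces a cyclic group. In the linear case, take irreducible summands. When there is a form, take mutually orthogonal nondegenerate pieces. These exist because an irreducible submodule $U$ is either nondegenerate or totally isotropic. In the second case, $U$ pairs perfectly with an irreducible $U'$, and $U\oplus U'$ is nondegenerate and has the same kernel as $U$.

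Suppose $1\ne z\in E^{[7]}$. Choose a sum $W_0$ of at most six pieces such that $\dim W_0\ge6$ and a lift of $z$ is not scalar on $W_0$. For every piece $W$, the group $\mathrm{Cl}(W_0+W)$ is quasisimple and absolutely irreducible on $W_0+W$. So $z$ acts nontrivially on its image in $T$. The centralizer of that image in $E$ has index at most $r^7$. By (†), the image lies in $B$.

These subgroups generate $\mathrm{Cl}(V)$. In the linear case, they contain all elementary matrices in the first row and column of an adapted basis. Otherwise, take a hyperbolic pair $e,f\in W_0$, and let $R_e$ be the unipotent radical of the stabilizer of $\langle e\rangle$. It maps onto the additive group $\langle e,f\rangle^\perp$, with kernel inside $\mathrm{Cl}(W_0)$. The subgroup $R_e\cap\mathrm{Cl}(W_0+W)$ maps onto $\langle e,f\rangle^\perp\cap(W_0+W)$. So our subgroups generate a group containing $R_e$, and likewise $R_f$. These two opposite unipotent radicals generate $\mathrm{Cl}(V)$.

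This contradicts $B\ne T$. Hence $E^{[7]}=1$, and Lemma C.2 applies.

*Alternating groups.* Here $r=2$ and $T=A_n$ with $n\ge8$, so $E\le S_n$ and $|Z(L)|\le2$.

We first show that $B$ contains at most $t+2$ disjoint $3$-cycles. Since $3$-cycles whose supports form a connected hypergraph on all $n$ letters generate $A_n$, there are letters $\alpha\ne\beta$ that lie in no common $3$-cycle of $B$. Given $t+3$ disjoint $3$-cycles in $B$, keep $t+1$ of them, $c_1,\dots,c_{t+1}$, that fix $\alpha$ and $\beta$. Choose $g_i\in A_n$, supported on $\operatorname{supp}(c_i)\cup\{\alpha,\beta\}$, such that $g_i^{-1}c_ig_i$ moves both $\alpha$ and $\beta$.

Each $c_j$ has a unique lift $\tilde c_j\in L$ of order $3$, and this lift lies in $P$. By uniqueness, $\tilde c_j$ commutes with every element whose image commutes with $c_j$. Hence the $\tilde c_j$ are commuting moves for the $t+1$ tuples $\tilde g_ix$, where $\tilde g_i$ lifts $g_i$. This contradicts Lemma 3.1.

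Now consider the $E$-orbits on the $n$ letters that are moved by $E^{[9]}$. Suppose $z\in E^{[9]}$ moves an orbit $O$ of size $2^k\ge16$. Identify $O$ with $\mathbb F_2^k$ so that $E$ acts by translations and $z$ adds the all-ones vector. Each subgroup in Fact A.9 satisfies the hypotheses of (†), with a centralizer of index $16$. So $\mathrm{Alt}(O)\le B$.

The remaining moved orbits have size $2$, $4$ or $8$. Group them in threes, leaving at most two over. The union $\Delta$ of each triple has at least six letters, and (†) gives $\mathrm{Alt}(\Delta)\le B$.

Thus all but at most $16$ letters of the support of $E^{[9]}$ are partitioned into sets $\Delta$ with $|\Delta|\ge6$ and $\mathrm{Alt}(\Delta)\le B$. Each supplies at least $|\Delta|/4$ disjoint $3$-cycles. The support therefore has at most $4t+24$ letters. An orbit of size $2^k$ contributes at most $k$ to the rank, so $E^{[9]}$ has rank $O(t)$. Apply Lemma C.2. ∎

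**Lemma D.2.** Let $H$ be a product of components. Let $E\le N_P(H)/C_P(H)$ be an elementary abelian $r$-group that permutes them regularly. Then $E$ has rank at most $t$.

*Proof.* Assume $E\ne1$, and fix one of these components $L$. For nonempty $S\subseteq E$, let
$$\Delta_S=\Big\{\prod_{e\in S}e(g):g\in L\Big\}.$$
This is a quasisimple group. Since $L$ is perfect, $[\Delta_S,\Delta_{S'}]=\Delta_{S\cap S'}$ whenever $S$ and $S'$ meet.

Let $F$ be a hyperplane of $E$ and let $z\in E\setminus F$. The product $D$ of the groups $\Delta_S$, over the cosets $S$ of $F$, is centralized by $F$. The element $z$ permutes its $r$ factors cyclically, so $[D,z]=D$. If $z$ moves a point of $Dx$, then $F$ is the stabilizer of that point. Otherwise $\Delta_F\le P$, by (C.2).

The hyperplanes with $\Delta_F\le P$ have a common element $z_0\ne1$. If they did not, repeated commutators would give $L=\Delta_{\{1\}}\le P$. So every hyperplane avoiding $z_0$ is a point stabilizer. These hyperplanes intersect trivially, so $E^{[1]}=1$. Apply Lemma C.2. ∎

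**Lemma D.3.** Let $H$ be the product of a normal $r'$-subgroup $N_1\le N$ of $G$ and a conjugation-invariant set of $r$-admissible components. Then the elementary abelian $r$-sections of $P/C_P(H)$ have rank $O(t^4)$.

*Proof.* By Fact A.3, it suffices to show that an elementary abelian $r$-subgroup $E$ has rank $O(t^2)$.

For an $E$-orbit $O$ of these components, let $L_O$ be their product. If $e\in E$ fixes $L_Ox$ pointwise, then $[L_O,e]\le P$. This normal subgroup of $L_O$ contains no component, so $e$ centralizes $L_O$ by Fact A.2(b). Hence $C_E(L_O)$ is the pointwise stabilizer of $L_Ox$. Similarly, $C_E(N_1)$ is the pointwise stabilizer of $N_1x$.

These centralizers intersect trivially. By Lemma C.2, at most $t$ of them already do so. It remains to show that the quotient of $E$ by each has rank $O(t)$. For $N_1$, this is Lemma C.3.

For $L_O$, let $E_0$ be the stabilizer of a component $L\in O$, and write $E=E_0\times E_1$. The group $E_1$ is regular on $O$, so it has rank at most $t$ by Lemma D.2. Since $E$ is abelian, $C_{E_0}(L)$ centralizes $L_O$. Finally, $E_0/C_{E_0}(L)$ has rank $O(t)$ by Lemma D.1. ∎

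### D.2 Arbitrary actions of linear groups

For a finite $G\le\mathrm{GL}_m(\overline{\mathbb F}_p)$, let $\kappa(G)\in\{1,\dots,m\}$ be the composition length of the natural module. The kernel of the action on its composition factors is $O_p(G)$. If a subgroup has the same composition length, it has the same composition series. So for $H\le G$,
$$O_p(H)\ne H\cap O_p(G)\quad\Longrightarrow\quad\kappa(H)>\kappa(G).\tag{D.1}$$

**Lemma D.4.** Let $H\le\mathrm{GL}_m(\overline{\mathbb F}_p)$ be finite, and let it act on any set with Natarajan dimension at most $t$. If $D$ is independent and $p\nmid|H:H_{(D)}|$, then $|D|=O(t+m\log(m+1))$.

*Proof.* Take $H_1$ from Fact A.5. The group $(H_1)_{(D)}$ contains a Sylow $p$-subgroup $S$ of $H_1$. We claim that for $S\le X\le H_1$, the quotient $X/O^{p'}(X)$ has derived length at most $2$, and $O_p(X)$ determines $O^{p'}(X)$.

Factor out $O_p(H)$ and then the center, which is a $p'$-group. This turns $H_1$ into a direct product of simple groups of Lie type. Let $\bar X$ be the image of $X$, with projections $X_j$. Since $\bar X$ contains a Sylow $p$-subgroup of each factor,
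$$O^{p'}(\bar X)=\prod_jO^{p'}(X_j),\qquad O_p(\bar X)=\prod_jO_p(X_j).$$
By Fact A.6, $\bar X/O^{p'}(\bar X)$ is abelian and $O_p(\bar X)$ determines $O^{p'}(\bar X)$. The claim follows, because $X$ contains $O_p(H)$ and $p$-elements lift uniquely to $p$-elements through a central $p'$-extension.

Start with $X=H_1$. While $O^{p'}(X)$ moves a point of $D$, replace $X$ by the stabilizer of that point in $X$. Each step changes $O^{p'}(X)$, and hence $O_p(X)$. The old $O_p(X)$ lies in $S$, and so in the new $X$. By (D.1), there are fewer than $m$ steps.

At the end, $X$ acts on $XD$ with derived length at most $2$. So at most $2t$ further points of $D$ reduce it to $(H_1)_{(D)}$. Splitting gives $|D|\le m+2t+\log_2|H:H_1|$. ∎

**Lemma D.5.** Every finite $G\le\mathrm{GL}_m(\overline{\mathbb F}_p)$ has $h_t(G)=O(mt^2+m^2\log(m+1))$.

*Proof.* Let $a(k)$ be the supremum of the heights of actions of Natarajan dimension at most $t$, over finite subgroups $G$ with $\kappa(G)\ge k$. Put $a(m+1)=0$. It suffices to show
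$$a(k)\le a(k+1)+O(t^2+m\log(m+1)).$$

Let $A$ be independent for such a $G$, and let $U=O_p(G)$. By Theorem 4.1, there is $K\subseteq A$ with $|K|=O(t^2)$ and $U_{(K)}=U_{(A)}$. Put $A_1=A\setminus K$. Then $G_I\cap U=U_{(A)}\le G_\varnothing$ for every $I\subseteq A_1$.

Choose a maximal $I_1\subseteq A_1$ with $p\nmid|G_{I_1}:G_\varnothing|$. Lemma D.4 bounds $|I_1|$, so we may assume there is $b\in A_1\setminus I_1$. Choose a maximal $I_2$ with $I_1\cup\{b\}\subseteq I_2\subseteq A_1$ and $p\nmid|G_{I_2}:G_{I_1\cup\{b\}}|$. Lemma D.4 also bounds $|I_2\setminus(I_1\cup\{b\})|$.

Let $S$ be a Sylow $p$-subgroup of $G_{I_2}$. By maximality of $I_1$, it is larger than a Sylow $p$-subgroup of $G_\varnothing$. Hence $S\not\le U$, and (D.1) gives $\kappa(N_G(S))>\kappa(G)$.

For $a\in A_1\setminus I_2$, maximality of $I_2$ shows that $S$ is not a Sylow subgroup of $G_{I_2\cup\{a\}}$. So this group has a $p$-element outside $S$ that normalizes $S$. It cannot lie in $G_{I_2}$, where $S$ is Sylow. Thus $A_1\setminus I_2$ is independent for $N_G(S)$, and has at most $a(k+1)$ points. ∎

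### D.3 The general bound

**Proof of Theorem 5.1.** Assume (★). Let $H_2$ be the product of $O_2(N)$ and the components of Lie type in characteristic $2$. Let $H_1$ be the product of the odd-order Sylow subgroups of $N$ and the remaining components. Then $P$ embeds in $X_1\times X_2$, where $X_i=P/C_P(H_i)$.

By Lemma D.3, the elementary abelian $2$-sections of $X_1$ have rank $O(t^4)$. So do the elementary abelian $3$- and $5$-sections of $X_2$.

Let $X$ be either group, let $R$ be its solvable radical, and let $T_1\times\dots\times T_k$ be the socle of $X/R$. Fact A.7(c) gives
$$k\le\sum_jd(T_j)=O(t^4).$$
The quotient of $X/R$ by its socle has a solvable normal subgroup, contained in $\prod_j\mathrm{Out}(T_j)$, whose quotient embeds in $S_k$. By (3.1), Theorem 4.2, Fact A.7(b) and Lemma D.5,
$$h_t(X)\le O(t^2)+\sum_jh_t(T_j)+\log_2k!=O(t^8\log(t+1)).$$
The same bound holds for $h_t(P)\le h_t(X_1)+h_t(X_2)$. Induction using (C.1) finishes the proof. ∎

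**Proof of Corollary 5.2.** Each finite independent set lies in a finite invariant set, on which $G$ induces a finite group. So Theorem 5.1 bounds the height by $O(t^9)$. Conversely, $\mathrm{Nat}\le\mathrm{DS}$ for every class. Apply Fact A.1(a) and the DS characterization of learnability. ∎

## Appendix E. Proofs for Section 6

Let $H\le\Gamma$. Intersecting $H$ with a composition series of $\Gamma$ gives a subnormal series whose factors are subgroups of the composition factors of $\Gamma$. Hence $w(H)\le w(\Gamma)$. The inequality is strict if $H$ fails to contain some nonabelian minimal normal subgroup of $\Gamma$. Induction also shows that $w(\Gamma)$ is at most the length of $\Gamma$.

**Proof of Theorem 6.1(a).** We induct on $|\Gamma|$, the trivial group being clear. Let $S$ be a set of $\mu(\Gamma)$ elements, none generated by the others. By monotonicity of $\mathsf N$ and $w$, we may assume that $S$ generates $\Gamma$. Let $M$ be a minimal normal subgroup.

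If no element of $S$ is generated by the others modulo $M$, then $|S|\le\mu(\Gamma/M)$ and induction applies.

Otherwise, for some $s\in S$, the proper subgroup $H=\langle S\setminus\{s\}\rangle$ satisfies $HM=\Gamma$. In particular, $M\not\le H$. By induction,
$$|S|\le1+\mathsf N(H)+w(H).$$
If $M$ is abelian, then $H\cap M$ is normal in $\Gamma$ and hence trivial. So $H$ complements $M$, and $\mathsf N(\Gamma)\ge\mathsf N(H)+1$. If $M$ is nonabelian, then $w(\Gamma)\ge w(H)+1$. Either way, (a) follows. ∎

**Proof of Theorem 6.1(b).** *Simple groups.* Put $C_1=(C_0+1)/c_0$, with the constants of Fact A.8. We claim that
$$w(T)\le C_1\log_p|T|$$
for every simple $T$ of Lie type in characteristic $p$. Let $\ell$ be its rank, and choose a maximal subgroup $M$ with $w(T)=1+w(M)$. Apply induction to the composition factors of $M$ of Lie type in characteristic $p$, and Fact A.8(c) to the others. With Fact A.8(b), this gives
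$$w(T)\le1+C_0\ell+C_1\log_p|M|\le1+C_0\ell+C_1(\log_p|T|-c_0\ell)\le C_1\log_p|T|.$$

By Facts A.8(a) and A.1(b), $\mathsf N(T)\ge c_0\log_p|T|$. Part (a) now gives $\mu(T)=O(\mathsf N(T))$.

For alternating groups, $\mu(A_n)\le3n/2$ by Fact A.7(d), and disjoint $3$-cycles give $\mathsf N(A_n)\ge\lfloor n/3\rfloor$. Only finitely many nonabelian simple groups remain. So there is an absolute $C_2$ with $\mu(T)\le C_2\mathsf N(T)$ for all of them.

*All groups.* We have $\mu=h_\infty$. Indeed, no move of an independent set is generated by the moves at the other points. Conversely, a set $S$ as in (a) consists of moves for the cosets $\langle S\setminus\{s\}\rangle$, $s\in S$. So $\mu$ satisfies (3.1).

Let $R$ be the solvable radical of $\Gamma$, and let $T_1\times\dots\times T_k$ be the socle of $\Gamma/R$. As in Section D.3, the quotient by the socle has a solvable normal subgroup $R_1$ whose quotient embeds in $S_k$. By Fact A.1(b), each of $\mu(R)$, $\mu(R_1)$, $\sum_j\mathsf N(T_j)$ and $k$ is at most $\mathsf N(\Gamma)$. Therefore
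$$\mu(\Gamma)\le\mu(R)+\sum_j\mu(T_j)+\mu(R_1)+\tfrac32k\le\big(C_2+\tfrac72\big)\mathsf N(\Gamma).\qquad∎$$

**Proof of Corollary 6.2.** Every finite subset of $L$ lies in a finite Galois subextension, on which $\mathrm{Gal}(L/K)$ induces the full Galois group. By Theorem 6.1(b), the height is $O(t)$. Fact A.1(a) gives the upper bound for every ERM.

For the lower bound, consider distributions supported on $t$ shattered points and their two labels. Replacing any other predicted label by one of these two does not increase the error. So a learner for the Galois class yields an agnostic learner for all binary functions on $t$ points. For $\varepsilon,\delta<1/64$, this requires at least a constant times $(t+\log(1/\delta))/\varepsilon^2$ examples (Anthony and Bartlett, 1999, Theorem 5.2). ∎
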